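\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,fullpage}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{prop}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\e}{\varepsilon}
\newcommand{\R}{\mathbb{R}}
\newcommand{\T}{\mathbb{T}}
\newcommand{\cY}{\mathcal{Y}}
\newcommand{\fD}{\mathfrak{D}}
\newcommand{\Lip}{{\rm Lip}}
\newcommand{\sg}{\mathsf{s}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{Uniform Recovery, Adaptive Sampling, and\\ Affine Parametric Transport Equations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Consider a periodic transport equation in $m$ space dimensions whose data depend affinely on $d$ parameters, with known weights of sum at most one and unknown coefficient functions. We ask how many solution values determine the solution within $\e$, uniformly in time, space and parameters. For time-independent data of smoothness $r>\max\{1,m/2\}$ we show that $O(d\,\e^{-m/r}\log^2(d/\e))$ adaptively chosen point values suffice. For equal weights this is optimal among deterministic methods, up to the logarithms. The data need not be identifiable. Polynomial bounds persist for time-dependent data, for Lipschitz data and, if the data are dimension-sparse and smooth enough, as $m$ grows. In contrast, for time-dependent data and equal weights, any method with a fixed number of sampling rounds needs exponentially many solutions in $d$ to reach a certain fixed accuracy. So does any method that sees only initial and final states. These results count samples. For fixed $m$ we also give an algorithm that answers arbitrarily many parameter queries with certified accuracy, in polynomial time per query and with polynomially many samples in total. For Hamilton--Jacobi equations, polynomially many solutions suffice for uniform recovery when the Hamiltonians are convex, and exponentially many can be needed otherwise.
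\end{abstract}

\section{What this is about}

{\bf Background:} Dahmen \cite{D} proved that solutions of parametric transport equations inherit compositional sparsity from their data. In particular, let the convection field depend affinely on $d$ parameters and have a bounded Lipschitz norm. Then neural networks of size about $d\,\e^{-(m+1)}$ approximate the characteristics uniformly within $\e$, where $m$ is the space dimension. There is a similar bound for the solutions. Earlier bounds, based on smoothness alone, had $d$ in the exponent \cite{LP}. Entropy estimates for such problems are given in \cite{RW}.

These networks are built from the data of the equation. Often the data are hidden in a simulation code or an experiment, and only solution values are available. The Curse of Dimensionality (CoD) may then return through the number of samples, and the general theory suggests that it does. Network approximation rates cannot in general be attained from point values \cite{GV}. Learning small networks in the uniform norm can take exponentially many samples, even adaptive ones \cite{BGV}, and classes of Lipschitz operators admit no algebraic sampling rates \cite{KLM}. On the basis of \cite{GV}, the outlook of \cite{D} ends with the expectation that higher orders are out of reach for sample-based training. The main positive results for parametric PDEs rest on holomorphic parameter dependence \cite{CD,ADM}, which transport equations generally lack.

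\medskip\noindent
{\bf Objectives:} We show that the solution manifolds of affine transport equations can nevertheless be recovered in the uniform norm, at high order and without the CoD. For time-independent data of smoothness $r>\max\{1,m/2\}$ and equally weighted parameters, the number $n(\e)$ of point values needed by the best deterministic method satisfies
\begin{equation}\label{headline}
d\,\e^{-m/r}\ \lesssim\ n(\e)\ \lesssim\ d\,\e^{-m/r}\log^2(d/\e)
\end{equation}
for small $\e$. Up to logarithms, this function of $1+m+d$ variables costs as much as $d$ functions of $m$ variables.

One cannot prove this by first reading off the field $a$. A solution $u$ reveals only $a\cdot\nabla u$, and some regions may carry a nonzero gradient for only an exponentially small fraction of the parameters. A method has to find these parameters. We show that, for time-dependent data, no fixed number of sampling rounds can do so efficiently. For convex symmetric classes, adaptivity improves deterministic worst-case errors by at most a factor two \cite{N}. Here it separates linear from exponential growth in $d$.

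\medskip\noindent
{\bf Related ideas:} Fitting coefficients that enter an equation linearly is the basis of operator inference and PDE identification \cite{PW,RBPK}; see \cite{HZZ} on identifiability. Querying where two admissible models disagree is classical in active learning \cite{CAL}. Our triangular systems are a variant of the eluder dimension \cite{RV}. The determinant argument that bounds them is adapted from linear bandits \cite{APS} and is close to the analysis of greedy reduced bases \cite{BCD}. Our online algorithm follows the ``knows what it knows'' protocol and its regression method \cite{LLW,SL}. Hiding information in a cap of the cube is familiar from ridge functions \cite{MUV}, and we iterate it as in the ``combination locks'' of reinforcement learning. Adaptive sampling has been analyzed for ridge functions \cite{CDD}, linear operators \cite{ST} and fully observed dynamical systems \cite{MJR}. Residual certificates for neural surrogates of a known equation are studied in \cite{BDO}. To our knowledge, the results of \S\ref{sec:main} are new.

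\medskip\noindent
{\bf Layout:} \S\ref{sec:tri} contains the counting tools. \S\ref{sec:transport} introduces the model problem and a reduction from solutions to data. The main results are stated in \S\ref{sec:main}, discussed in \S\ref{sec:outlook} and proved in \S\ref{sec:proofs}.

\paragraph{Notational Conventions:}
Logarithms are to base two, and $0<\e\le1/2$. We write $|\cdot|$ for the max-norm and $|\cdot|_p$ for the $\ell_p$-norm. Let $k=\lceil r\rceil-1$. The norm of $\Lip_r$ is the maximum of the sup-norms of the partial derivatives of order at most $k$ and of the $(r-k)$-H\"older constants of those of order $k$. Unless stated otherwise, the constants $c,C$ and those in $\lesssim,\eqsim$ depend only on the space dimension, the smoothness and the data bound $\Lambda$ below. They never depend on $d$, $\e$ or the weights.

\section{Triangular Systems}\label{sec:tri}

Call a square matrix $(A_{in})$ {\em $(\e,\eta)$-triangular} if
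\[
|A_{nn}|\ge\e\quad\text{for all }n,\qquad |A_{in}|\le\eta\quad\text{for }i<n .
\]
Principal submatrices inherit this property. Later, $A_{in}$ will be the error of the $n$th candidate model in the $i$th measurement. Each candidate fits the earlier measurements and fails the next one.

\subsection{A Determinant Bound}

We use twice that, for $R\ge2$,
\begin{equation}\label{elem}
2^k\le(1+kR^2/M)^M\quad\Longrightarrow\quad k\le6M\log R .
\end{equation}
Indeed, $x=k/M$ satisfies $2^x\le(1+x)R^2\le2^{1+x/2}R^2$.

\begin{lemma}\label{lem:det}
Let $A_{in}=\ip{b_i}{c_n}+\ip{b_i'}{c_n'}$ for $1\le i,n\le k$, where $b_i,c_n\in\R^M$ and $b_i',c_n'$ belong to a Hilbert space. Assume that, for some $B,\beta>0$,
\[
|b_i|_2\le1,\qquad |c_n|_2\le B,\qquad \|b_i'\|\le1,\qquad \|c_n'\|\le\beta ,
\]
and put $K=6M\log(2+B/\beta)$. If $A$ is $(5\beta,\beta/\sqrt K)$-triangular, then $k\le K$.
\end{lemma}

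\begin{proof}
Otherwise we may assume that $k=\lfloor K\rfloor+1$ and that the Hilbert space is finite-dimensional. Set
\[
\phi_i=\big((B/\beta)b_i,\,b_i'\big),\qquad \Theta_n=(c_n/B,\,c_n'/\beta),\qquad V_n=I+\sum_{i\le n}\phi_i\phi_i^\top .
\]
Then $\ip{\phi_i}{\Theta_n}=A_{in}/\beta$ and $\ip{V_{n-1}\Theta_n}{\Theta_n}\le2+(n-1)/K\le3$. The Cauchy--Schwarz inequality gives $\ip{V_{n-1}^{-1}\phi_n}{\phi_n}\ge25/3$. Since $\det V_n=(1+\ip{V_{n-1}^{-1}\phi_n}{\phi_n})\det V_{n-1}$, we get $\det V_k\ge4^k$.

Let $G,G'$ be the Gram matrices of the first and second components of the $\phi_i$, and let $R=2+B/\beta$. The matrix $G$ has rank at most $M$ and trace at most $kR^2$. The diagonal entries of $G'$ are at most one. Both are positive semidefinite, so
\[
\det V_k=\det(I+G+G')\le\det(I+G)\det(I+G')\le(1+kR^2/M)^M\,2^k .
\]
Now \eqref{elem} gives $k\le K$, a contradiction.
\end{proof}

\subsection{Smooth Vector-Valued Functions}

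\begin{lemma}\label{lem:smooth}
Let $F_n:[0,1]^\nu\to\R^D$ satisfy $\sum_{l=1}^D\|F_{n,l}\|_{\Lip_r}^2\le1$. Let $z_i\in[0,1]^\nu$ and $|v_i|_2\le1$. Suppose that the $N\times N$ matrix $(\ip{v_i}{F_n(z_i)})$ is $(\e,\eta)$-triangular with $\eta=c\,\e\,(D\log(1/\e))^{-1/2}$. Then
\[
N\le C\,D\,\e^{-\nu/r}\log(1/\e)\cdot
\begin{cases}1,& r>\nu/2,\\ (D\log(1/\e))^{\nu/(2r)},& r\le\nu/2.\end{cases}
\]
Here $c,C>0$ depend only on $\nu$ and $r$.
\end{lemma}

\begin{proof}
Partition $[0,1]^\nu$ into cubes of side $h$, and consider the indices whose points lie in one cube. Rescale that cube to unit size and write $F_n$ as its Taylor polynomial of degree $\lceil r\rceil-1$ plus a remainder. The polynomial contributes a term $\ip{b_i}{c_n}$ as in Lemma~\ref{lem:det}, with $M\lesssim D$ and $B\lesssim1$. The squared $\Lip_r$-norms of the components of the remainder sum to $O(h^{2r})$. Put $\beta=\e/6$, so that $K\lesssim D\log(1/\e)$. Choose $c$ so that $2\eta\le\beta/\sqrt K$.

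If $r>\nu/2$, fix $r'\in(\nu/2,r)$. On the unit cube, $\Lip_r$ embeds in the Sobolev space $H^{r'}$, and point evaluations are uniformly bounded on $H^{r'}$. Hence the remainder contributes a term $\ip{b_i'}{c_n'}$ in $(H^{r'})^D$ with $\|b_i'\|\le1$ and $\|c_n'\|\lesssim h^r$. Lemma~\ref{lem:det} therefore applies for some $h\eqsim\e^{1/r}$.

If $r\le\nu/2$, take $h\eqsim\eta^{1/r}$ so small that deleting the remainder changes each entry by at most $\eta$. The resulting matrix is $(\e-\eta,2\eta)$-triangular, and Lemma~\ref{lem:det} applies with $c_n'=0$.

In both cases $N\le Kh^{-\nu}$.
\end{proof}

\section{Affine Parametric Transport Equations}\label{sec:transport}

\subsection{The Model Problem}

Let $\T^m=\R^m/\mathbb Z^m$, $\Omega=[0,1]\times\T^m$ and $\cY=[-1,1]^d$. We write $z=(t,x)$ for points of $\Omega$ and consider
\begin{equation}\label{pde}
\partial_tu+a(z;y)\cdot\nabla_xu=f(z;y),\qquad u(0,x;y)=g(x;y),\qquad y\in\cY .
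\end{equation}
The data $\theta=(a,f,g)$ have the form
\begin{equation}\label{affine}
(a,f,g)(\cdot\,;y)=\sum_{j=0}^d\omega_jy_j\,(a_j,f_j,g_j),\qquad y_0=1,\quad\omega_j>0,\quad\sum_{j=0}^d\omega_j\le1 .
\end{equation}
This corresponds to regime (R1) of \cite{D}. The upper bounds hold for all such weights. The lower bounds are for {\em equal weights}, by which we mean $\omega_0=1/2$ and $\omega_1=\dots=\omega_d=1/(2d)$. The solution with data $\theta$ is denoted by $u_\theta$.

Fix $\Lambda\ge1$. We define classes of data by conditions on each scalar component of $a_j,f_j,g_j$.
\begin{itemize}
\item $\fD^r$, for $r>1$: the component has $\Lip_r$-norm at most $\Lambda$.
\item $\fD^r_{\rm aut}$: in addition, it is independent of $t$.
\item $\fD^{r,\sg}$: as for $\fD^r$, and it depends on at most $\sg$ of the variables $t,x_1,\dots,x_m$. These variables are unknown and may vary between components. Thus $\fD^r=\fD^{r,m+1}$.
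\item $\fD_\Lip$: the component is continuous, and its $\Lip_1$-norm in $x$ is at most $\Lambda$ for each $t$. This is the regularity assumed for affine fields in \cite{D}.
\end{itemize}

\subsection{Recovery Methods}

A method knows the weights and the class, but not the true data $\theta^*$. It may request {\em point values} $u(z;y)$ of $u=u_{\theta^*}$ or, where stated, whole {\em snapshots} $u(\cdot\,;y)\in C(\Omega)$. It is {\em adaptive} if each request may depend on all earlier answers. It uses {\em $k$ rounds} if the requests come in $k$ batches, each depending only on the answers to earlier batches. One round includes all fixed designs and i.i.d.\ sampling. The {\em error} of an output $\tilde u$ is $\sup_{\Omega\times\cY}|u-\tilde u|$.

\subsection{Characteristics and Tests}

Let $\zeta(s)=\zeta(s;t,x)$ solve $\zeta'=a(s,\zeta;y)$ with $\zeta(t)=x$. Then
\[
u_\theta(t,x;y)=g(\zeta(0);y)+\int_0^tf(s,\zeta(s);y)\,ds .
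\]
We need two standard consequences of Gronwall's inequality. For $\theta\in\fD_\Lip$, the flow maps are bi-Lipschitz and $u_\theta$ is Lipschitz in $(z,y)$, with constants $C$. Equation \eqref{pde} then holds almost everywhere in $\Omega$. For $\theta\in\fD^{r,\sg}$ and $\alpha=\min\{1,r-1\}$,
\begin{equation}\label{reg}
|\nabla_zu_\theta|_1\le L,\qquad |\nabla_zu_\theta(z;y)-\nabla_zu_\theta(z';y)|_1\le L|z-z'|^\alpha ,
\end{equation}
where $L=L(r,\sg,\Lambda)$. There is no dependence on $m$, because $D_xa$ is bounded and $\alpha$-H\"older as an operator on $\ell_\infty^m$, with constants depending only on $\sg$ and $\Lambda$.

The solution depends nonlinearly on $\theta$, but the equation depends on it linearly. A {\em test} is one of the linear functionals
\begin{equation}\label{tests}
\ell(\theta)=p\cdot a(z;y)-f(z;y)\quad(|p|_1\le L+1),\qquad\text{or}\qquad\ell(\theta)=g(x;y).
\end{equation}
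With $D=(m+1)(d+1)$, define the $\R^D$-valued quantities
\begin{equation}\label{features}
F_\theta=\big(\sqrt{\omega_j}\,(a_j,f_j)\big)_{j=0}^d,\qquad v(p,y)=\big(\sqrt{\omega_j}\,y_j\,(p,-1)\big)_{j=0}^d .
\end{equation}
Then $p\cdot a-f=\ip{v(p,y)}{F_\theta}$. By \eqref{affine}, the Euclidean norms of both factors are bounded independently of $d$.

Let $N(\fD;\e,\eta)$ be the largest order of an $(\e,\eta)$-triangular matrix $(\ell_i(\theta_n-\theta))$, formed with tests $\ell_i$ and data $\theta,\theta_n\in\fD$. This number concerns only the data. It nevertheless controls the cost of recovering the solutions.

\begin{prop}\label{prop:red}
Let $\fD\subset\fD^{r,\sg}$ with $r>1$, and let $0<\eta\le\e/16$. There is a deterministic adaptive method that has error at most $\e$ for all $\theta^*\in\fD$ and uses at most
\[
C\,(m+\log(1/\eta))\,N(\fD;\e/8,2\eta)
\]
point values, provided this number is finite. Each value may be wrong by $(\eta/m)^C$. The output is $u_\theta$ for some $\theta\in\fD$, and $C$ depends only on $r,\sg,\Lambda$.
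\end{prop}

The proof, in \S\ref{ssec:red}, follows the true solution along a characteristic of a wrong model. A bisection then locates a point where that model violates the equation.

\section{Main Results}\label{sec:main}

We begin with the rate \eqref{headline}.

\begin{theorem}\label{thm:rate}
Let $r>1$. Put $\nu=m$ for the class $\fD^r_{\rm aut}$ and $\nu=m+1$ for the class $\fD^r$.

{\rm(a)} If $r>\nu/2$, a deterministic adaptive method has error at most $\e$ on the class and uses at most
\[
C\,d\,\e^{-\nu/r}\log^2(d/\e)
\]
point values, each of which may be wrong by $(\e/d)^C$. If $r\le\nu/2$, the same holds with an additional factor $(d\log(1/\e))^{\nu/(2r)}$.

{\rm(b)} For equal weights and $\e\le c$, every deterministic adaptive method with error at most $\e$ on $\fD^r_{\rm aut}$ needs at least $c\,d\,\e^{-m/r}$ exact point values. This holds even if $f=0$ and $g$ is a suitable known function.
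\end{theorem}

Dimension-sparsity of the data also removes the CoD in the space variables.

\begin{theorem}\label{thm:sparse}
Let $r>\max\{1,\sg/2\}$. A deterministic adaptive method has error at most $\e$ on $\fD^{r,\sg}$ and uses at most $(md/\e)^C$ point values, each of which may be wrong by $(\e/(md))^C$. Here $C$ depends only on $r,\sg,\Lambda$.
\end{theorem}

These methods use many rounds, and they sample at intermediate times. For time-dependent data neither feature can be dropped.

\begin{theorem}\label{thm:curse}
Consider equal weights and one of the classes $\fD^r$, $\fD^{r,2}$, $\fD_\Lip$. For each $k\ge1$ there is $\e_k>0$, independent of $d$, such that the following holds for all randomized methods.

{\rm(a)} Let $d\ge k+1$. Suppose a method uses $k$ rounds and at most $\frac12\exp(\frac18\lfloor d/(k+1)\rfloor)$ exact snapshots. Then, for some data in the class, its error is at least $\e_k$ with probability at least $1/4$.

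{\rm(b)} Suppose an adaptive method sees only $u(0,\cdot\,;y)$ and $u(1,\cdot\,;y)$, for at most $\frac12e^{d/8}$ parameters $y$. Then, for some data in the class, its error at time $t=1$ is at least $\e_1$ with probability at least $1/4$.

In both cases the data can be taken infinitely differentiable, with $f=0$ and $g$ known.
\end{theorem}

We turn to Lipschitz data, for which no modulus of continuity in time is prescribed. Here we determine the number of snapshots.

\begin{theorem}\label{thm:snap}
{\rm(a)} Let $\theta^*\in\fD_\Lip$ and let $y^1,y^2,\dots\in\cY$ be arbitrary. For each $n$ let $\theta_n\in\fD_\Lip$ be any data that reproduce the snapshots at $y^1,\dots,y^{n-1}$. Then
\[
\#\big\{n:\|u_{\theta_n}(\cdot\,;y^n)-u(\cdot\,;y^n)\|_{C(\Omega)}>\e\big\}\ \lesssim\ d\,\e^{-m}\log^2(1/\e).
\]
Consequently, $O(d\,\e^{-m}\log^2(1/\e))$ adaptively chosen exact snapshots suffice for error $\e$ on $\fD_\Lip$.

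{\rm(b)} For equal weights, $d\ge2m$ and $\e\le c$, every deterministic adaptive method with error at most $\e$ on $\fD_\Lip$ needs at least $c\,d\,\e^{-m}$ snapshots.
\end{theorem}

The preceding methods search all of $\cY$ for the next sample, and we do not claim that this search is efficient. In optimization or inversion, the parameters of interest arrive one at a time. In that setting the arithmetic is polynomial as well.

\begin{theorem}\label{thm:online}
There is a deterministic algorithm with the following properties, for every $\theta^*\in\fD_\Lip$ and every finite or infinite sequence of queries $y\in\cY$.
\begin{itemize}
\item[\rm(i)] For each query it returns a function within $\e$ of $u(\cdot\,;y)$ in $C(\Omega)$.
\item[\rm(ii)] Each query takes at most $(d/\e)^C$ arithmetic operations and comparisons.
\item[\rm(iii)] Over the whole sequence it requests at most $(d/\e)^C$ point values, each of which may be wrong by $(\e/d)^C$.
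\end{itemize}
Here $C$ depends only on $m$ and $\Lambda$.
\end{theorem}

One may run this algorithm on a $c\e$-net of $\cY$. Since $u$ is Lipschitz in $y$, polynomially many inexact point values therefore suffice for uniform recovery on $\fD_\Lip$ too.

Finally, consider viscosity solutions of the nonlinear equation
\begin{equation}\label{hj}
\partial_tu+H(z,\nabla_xu;y)=0,\qquad H=\sum_{j=0}^d\omega_jy_jH_j(z,p),\qquad u(0,\cdot\,;y)=g .
\end{equation}
Here $g$ is known and $1$-Lipschitz. The unknown $H_j$ are $\Lambda$-Lipschitz on $\Omega\times\R^m$ and satisfy $|H_j(z,0)|\le\Lambda$.

\begin{theorem}\label{thm:hj}
{\rm(a)} On the class where $H$ is convex in $p$ for all $(z,y)$, error $\e$ is attained with
$O\big((d\log(1/\e))^{m+3/2}\e^{-(2m+1)}\big)$ adaptively chosen exact snapshots.

{\rm(b)} Without convexity, and for equal weights, there are $g$ and $\e_0>0$, independent of $d$, with the following property. Every randomized adaptive method using at most $\frac12e^{d/8}$ snapshots has, for some $H$, error at least $\e_0$ with probability at least $1/4$.
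\end{theorem}

\section{Comments and Outlook}\label{sec:outlook}

Theorem~\ref{thm:rate} does not conflict with \cite{GV,BGV}. Those lower bounds concern whole classes of networks, or of functions well approximated by networks. A solution manifold has more structure: at each point it satisfies a linear relation among the unknown low-dimensional functions.

Compositional sparsity of the data cannot replace this structure. The field $a=(\sigma\cdot y/d-1/2)_+\,e_1$, with an unknown $\sigma\in\{\pm1\}^d$, is a simple Lipschitz composition. It vanishes outside a small cap of $\cY$, so Lemma~\ref{lem:cap} below gives an exponential lower bound. Theorem~\ref{thm:hj} shows a second obstruction. At a kink, a nonconvex Hamiltonian is constrained only by an inequality, and the inequality can hide such a cap.

Several questions remain open. For time-dependent data in $\fD^r$, Theorem~\ref{thm:rate} places the optimal exponent for point values only between $m/r$ and $(m+1)/r$. We do not know whether the logarithms, or the additional factor for $r\le\nu/2$, are needed. Theorem~\ref{thm:curse} shows that the number of rounds must grow as $\e\to0$, but it does not give the optimal growth. The exponent in Theorem~\ref{thm:online} is large, and we have not tried to reduce it. As in \cite{D}, our constants grow exponentially with the Lipschitz bound of the field.

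\section{Proofs for \S~\ref{sec:main}}\label{sec:proofs}

\subsection{Proof of Proposition \ref{prop:red}}\label{ssec:red}

In this proof constants depend only on $r,\sg,\Lambda$. Put $\tau=(c\eta/m)^{1/\alpha}$ with $c$ small, and allow sample errors up to $\tau^{1+\alpha}$. The method records pairs $(\ell_i,\gamma_i)$, each consisting of a test and a number with $|\ell_i(\theta^*)-\gamma_i|\le\eta$. After $n$ steps the set
\[
\mathcal V_n=\{\theta\in\fD:\ |\ell_i(\theta)-\gamma_i|\le\eta\ \text{ for }i\le n\}
\]
contains $\theta^*$. If any two solutions with data in $\mathcal V_n$ are within $\e$ on $\Omega\times\cY$, the method returns one of them. Otherwise it takes another step.

\medskip\noindent
{\em Finding a wrong model:} Choose $(t,x,y)$ where two such solutions differ by more than $\e$, and sample $u$ there. One of the two, with data $\theta=(a,f,g)\in\mathcal V_n$, misses the sampled value by more than $\e/2$. Let $\zeta$ be the characteristic of this known field $a$ through $(t,x)$, and set $\varphi(s)=(u-u_\theta)(s,\zeta(s);y)$. Then
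\begin{equation}\label{phiprime}
\varphi'(s)=(\partial_tu+a\cdot\nabla_xu-f)(s,\zeta(s);y).
\end{equation}
By \eqref{reg}, $\varphi'$ is bounded and $\alpha$-H\"older with constant $C$. One sample gives a number $\tilde\varphi(s)$ within $\tau^{1+\alpha}$ of $\varphi(s)$. We know that $|\tilde\varphi(t)|>\e/2$.

\medskip\noindent
{\em Finding a test that it fails:} If $|\tilde\varphi(0)|\ge\e/4$, record the test $g(\zeta(0);y)$ together with the sampled value of $u(0,\zeta(0);y)$.

Otherwise the difference quotient of $\tilde\varphi$ over $[0,t]$ has modulus greater than $\e/4$. Moreover $Ct+2\tau^{1+\alpha}>\e/4$, so $t>\tau$ if $c$ is small. Bisect repeatedly, keeping a half on which the difference quotient of $\tilde\varphi$ has the larger modulus. After at most $1+\log(1/\tau)$ samples we have an interval of length in $(\tau/2,\tau]$ on which this modulus still exceeds $\e/4$. At its left endpoint $s$,
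\[
|\varphi'(s)|\ge\e/4-C\tau^\alpha .
\]
Put $z=(s,\zeta(s))$. One-sided differences with step $\tau$ use $m+1$ more samples and give $(q,p)\in\R\times\R^m$ with
\[
|(q,p)-\nabla_zu(z;y)|_1\le Cm\tau^\alpha=Cc\,\eta .
\]
Record the first test in \eqref{tests} with these $p,z,y$, and set $\gamma_{n+1}=-q$.

In either case, using \eqref{pde} and \eqref{phiprime} in the second, we have for small $c$
\[
|\ell_{n+1}(\theta^*)-\gamma_{n+1}|\le\eta,\qquad|\ell_{n+1}(\theta)-\gamma_{n+1}|\ge\e/4-\eta .
\]

\noindent
{\em Counting the steps:} Put $\theta_{n+1}=\theta$. Then $|\ell_{n+1}(\theta_{n+1}-\theta^*)|\ge\e/4-2\eta\ge\e/8$, and $|\ell_i(\theta_{n+1}-\theta^*)|\le2\eta$ for $i\le n$. Hence the method stops after at most $N(\fD;\e/8,2\eta)$ steps. Each step uses $O(m+\log(1/\eta))$ samples.\qed

\subsection{Proof of Theorem \ref{thm:rate}}\label{ssec:rate}

(a) Count the two kinds of tests separately. By \eqref{features}, tests of the first kind give a matrix as in Lemma~\ref{lem:smooth}, after division by a constant, with $F_n=F_{\theta_n}-F_\theta$. So do tests of the second kind, with the vectors $(\sqrt{\omega_j}g_j)_j$ and $(\sqrt{\omega_j}y_j)_j$ and with $m\le\nu$ variables. Thus Lemma~\ref{lem:smooth} bounds $N(\fD;\e/8,2\eta)$ for some $\eta\eqsim\e(d\log(1/\e))^{-1/2}$. Now apply Proposition~\ref{prop:red}.

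\medskip\noindent
(b) We use the following fact.
\begin{equation}\label{extreme}
\parbox{0.84\textwidth}{Given at most $l$ vectors in $\R^{d'}$, some $\sigma\in[-1,1]^{d'}$ is orthogonal to all of them and has $|\sigma|_1\ge d'-l$.}
\end{equation}
Indeed, an extreme point of the corresponding section of the cube has at most $l$ coordinates in $(-1,1)$.

Let $f=0$ and $g=c\sin(2\pi x_1)$. Run the method with $a=0$, and suppose that it takes $n$ samples. Divide $[0,1/8]^m$ into cubes of side $h$. If $n\le\frac d2(8h)^{-m}$, then some open cube $Q$, with center $x_Q$, contains the spatial positions of at most $d/2$ samples. Apply \eqref{extreme} to the parameters of those samples.

Let $\psi$ be smooth with $0\le\psi\le1$, supported in $(-\frac12,\frac12)^m$ and equal to one on $[-\frac14,\frac14]^m$. For small $c$, the field given by $a_0=0$ and
\begin{equation}\label{bump}
a_j=c\,\sigma_j\,h^r\,\psi\big((x-x_Q)/h\big)\,e_1,\qquad j\ge1,
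\end{equation}
is admissible. It produces the same samples as $a=0$: points outside $Q$ do not move, and the field vanishes for each parameter sampled inside $Q$. For $y={\rm sign}\,\sigma$, however, the characteristic through $x_Q$ has constant speed $ch^r|\sigma|_1/(2d)\eqsim h^r$. The two solutions therefore differ by at least $c'h^r$ at $(1,x_Q;y)$. Choose $h\eqsim\e^{1/r}$ with $c'h^r>2\e$.\qed

\subsection{Proof of Theorem \ref{thm:sparse}}

Here constants do not depend on $m$. Replace each scalar component of the data by its piecewise Taylor polynomial on a grid of width $h$ in its own $\sg$ variables. Since $|p|_1\le L+1$ and $\sum_j\omega_j\le1$, this changes any $\ell_i(\theta_n-\theta)$ by at most $\eta:=Ch^r$.

The new data are linear combinations of rescaled local monomials, indexed by a component, a set of $\sg$ variables, a grid cell and an exponent. There are $M\le Cd\,m^{\sg+1}h^{-\sg}$ of these. The coefficients are bounded by $C$, and so is the value of any test on any of the monomials. Thus an $(\e/8,2\eta)$-triangular matrix of tests gives an $(\e/8-\eta,3\eta)$-triangular matrix $(\ip{b_i}{c_n})$, with $|b_i|_2\le1$ and $|c_n|_2\le CM$.

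Lemma~\ref{lem:det} applies with $\beta=\e/48$ as soon as $3\eta\sqrt K\le\beta$. We have
\[
\eta\sqrt K\le Ch^{r-\sg/2}\Big(d\,m^{\sg+1}\log\frac{md}{h\e}\Big)^{1/2}.
\]
As $r>\sg/2$, the condition holds when $1/h$ is about a sufficiently large fixed power of $md/\e$. Then $K$ and $1/\eta$ are polynomial in $md/\e$, and Proposition~\ref{prop:red} finishes the proof.\qed

\subsection{Proof of Theorem \ref{thm:curse}}

For $y\in[-1,1]^\mu$ and uniformly random $\sigma\in\{\pm1\}^\mu$, Hoeffding's inequality gives
\begin{equation}\label{hoeff}
\mathbb P(\sigma\cdot y>\mu/2)\le e^{-\mu/8}.
\end{equation}

\noindent
(a) {\em Construction:} Take disjoint sets $J_1,\dots,J_{k+1}\subset\{1,\dots,d\}$ of size $\mu=\lfloor d/(k+1)\rfloor$. For $\sigma\in\{\pm1\}^d$ put $S_i(y)=\mu^{-1}\sum_{j\in J_i}\sigma_jy_j$. Let $\chi_1,\dots,\chi_{k+1}\ge0$ be smooth functions of integral one, supported in successive disjoint time intervals. We use the field
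\[
a=\sum_{i=1}^{k+1}\lambda_i\,S_i(y)\,\chi_i(t)\,\psi_i(x_1)\,e_1
\]
and call its $i$th term {\em stage $i$}.

The numbers $\lambda_i>0$ and the smooth periodic functions $0\le\psi_i\le1$ are chosen successively. Let $\psi_1=1$, $\xi_0=0$ and $\xi_i=\lambda_1+\dots+\lambda_i$. Let $\psi_{i+1}$ be supported in $[\xi_i-\lambda_i/4,\,1/4]$ modulo one and equal to one on $[\xi_i,1/8]$. Take $\lambda_1\le1/32$ and $\lambda_{i+1}\le\lambda_i/2$ small enough for the data to be admissible. Since $d/\mu\le2(k+1)$, these choices can be made independently of $d$. Finally, let $g(x_1)$ be a smooth admissible bump, supported in $|x_1|\le\rho:=\lambda_{k+1}/8$, with $g(0)=2\e_k>0$.

Stage $i$ moves any point by at most $\lambda_i$. So the support of $u$ stays in $|x_1|<1/8$, and the following two facts hold.

First, suppose that $S_i(y)\le1/2$. After stage $i$ the support lies in
\[
x_1\le\xi_{i-1}+\rho+\lambda_i/2<\xi_i-\lambda_i/4 .
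\]
All later stages vanish on it. The snapshot at $y$ therefore depends only on the signs in $J_1,\dots,J_i$.

Second, let $\sigma'$ be $\sigma$ with the signs in $J_{k+1}$ reversed, and take $y=\sigma$. At $t=1$ and $x_1=\xi_{k+1}$, the solution for $\sigma$ equals $g(0)$ and the solution for $\sigma'$ vanishes.

\medskip\noindent
{\em Conclusion:} Fix the random seed of the method and draw $\sigma$ uniformly. Call a request $y$ in round $i$ {\em lucky} if $S_i(y)>1/2$. By the first fact and induction, the signs in $J_1,\dots,J_{i-1}$ determine whether a lucky request occurs before round $i$. If none does, they also determine the requests of round $i$. The signs in $J_i$ are independent of them. By \eqref{hoeff} and a union bound, a method with at most $n\le\frac12e^{\mu/8}$ requests makes a lucky one with probability at most $ne^{-\mu/8}\le1/2$.

If there is no lucky request, the runs for $\sigma$ and $\sigma'$ coincide. By the second fact, at least one of them has error at least $\e_k$. The failure probability, averaged over $\sigma$ and the seed, is thus at least $1/4$. Hence it is at least $1/4$ for some $\sigma$.

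\medskip\noindent
(b) We isolate an argument that is needed again in \S\ref{ssec:hj}.

\begin{lemma}\label{lem:cap}
Suppose that, for each $\sigma\in\{\pm1\}^d$, the data $\theta_\sigma$ give the same observation as fixed data $\theta_0$ at every $y$ with $\sigma\cdot y\le d/2$. Suppose also that the functions to be recovered for $\theta_\sigma$ and $\theta_0$ differ by at least $2\e$ in the uniform norm. Then every randomized adaptive method with at most $\frac12e^{d/8}$ observations has, for one of these data, error at least $\e$ with probability at least $1/4$.
\end{lemma}

\begin{proof}
Run the method on $\theta_0$, and draw $\sigma$ independently. By \eqref{hoeff}, the run on $\theta_\sigma$ with the same seed is identical with probability at least $1/2$. In that event one of the two runs fails. So the failure probability on $\theta_0$ and the average failure probability on the $\theta_\sigma$ sum to at least $1/2$.
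\end{proof}

Use the construction for $k=1$ with a third time interval, decreasing the constants if necessary. Let $\theta_0$ have $a=0$, and let $\theta_\sigma$ have
\[
a=\Big(\lambda_1\frac{\sigma\cdot y}{d}\big(\chi_1(t)-\chi_3(t)\big)+\lambda_2\chi_2(t)\psi_2(x_1)\Big)e_1 .
\]
If $\sigma\cdot y\le d/2$, the second stage misses the bump and the third undoes the first, so that $u(1,\cdot\,;y)=g$. If $y=\sigma$, the center of the bump ends at $x_1=\lambda_2$, where $g$ vanishes. Lemma~\ref{lem:cap} applies.\qed

\subsection{Proof of Theorem \ref{thm:snap}}

(a) {\em Step 1, residuals:} Leave out of the count the at most $d+1$ indices $n$ for which $(1,y^n)$ is not in the span of its predecessors. For all other $n$, the function $w_n=(u-u_{\theta_n})(\cdot\,;y^n)$ vanishes at $t=0$, by \eqref{affine}. Set
\[
F_n=F_{\theta_n}-F_{\theta^*},\qquad v_n=v(\nabla_xu(\cdot\,;y^n),y^n),\qquad R_n=\ip{v_n}{F_n}.
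\]
In the Euclidean norm, $v_n$ and $F_n$ are bounded by $C$, and $F_n$ is $C$-Lipschitz in $x$. For $i<n$ the snapshot at $y^i$ solves the equation for both $\theta_n$ and $\theta^*$. Hence
\begin{equation}\label{orth}
\ip{v_i}{F_n}=0\quad\text{a.e.\ in }\Omega,\qquad i<n .
\end{equation}
The function $w_n$ solves the transport equation with the field of $\theta_n$ and right-hand side $R_n$. So, with the characteristics of that field, $w_n(t,x)=\int_0^tR_n(s,\zeta(s;t,x))\,ds$ for almost every $x$.

Let $h=2^{-J}$, and average this identity over a cube of side $h$. Since $w_n$ is Lipschitz and the flow is bi-Lipschitz, we get
\begin{equation}\label{avg}
\|w_n\|_{C(\Omega)}\lesssim h+\int_0^1\rho_n(s)\,ds,\qquad\rho_n(s):=\max_q\,h^{-m}\!\int_q|R_n(s,x)|\,dx .
\end{equation}
Here $q$ runs over the dyadic cubes of side $h$.

\medskip\noindent
{\em Step 2, counting at one time:} Fix a time $s$ at which \eqref{orth} holds almost everywhere in $x$, and omit it from the notation. Let $q_n$ attain the maximum in \eqref{avg}, and define
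\[
\ell_n(F)=h^{-m}\int_{q_n}{\rm sign}(R_n)\,\ip{v_n}{F}\,dx .
\]
Then $\ell_n(F_n)=\rho_n$, and $\ell_i(F_n)=0$ for $i<n$.

Let $Q$ be a dyadic cube of side $2^jh$, where $0\le j\le J$, and consider the indices with $q_n\subset Q$. Let $E_l$ denote averaging over dyadic cubes of side $2^lh$, and let $E_{-1}$ be the identity. On $Q$,
\[
F_n=E_jF_n+\sum_{l=0}^j(E_{l-1}-E_l)F_n .
\]
The first term is a constant vector in $\R^D$ of norm at most $C$. The $l$th term of the sum has $L_2(Q)$-norm at most $C2^lh\,(2^jh)^{m/2}$. It lies in the range of $E_{l-1}$, on which each $\ell_i$ has norm at most $C(2^lh)^{-m/2}$. Its contribution to $\ell_i(F_n)$ can therefore be written as $\ip{b_{i,l}}{c_{n,l}}$, with
\[
\|b_{i,l}\|\le1,\qquad\|c_{n,l}\|\le\beta_{j,l}:=Ch\,2^l\,2^{(j-l)m/2}.
\]
Put $\beta_j=\sum_{l\le j}\beta_{j,l}$. In the direct sum over $l$, the vectors
\[
b_i'=\big((\beta_{j,l}/\beta_j)^{1/2}\,b_{i,l}\big)_l,\qquad c_n'=\big((\beta_j/\beta_{j,l})^{1/2}\,c_{n,l}\big)_l
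\]
have norms at most $1$ and $\beta_j$. By Lemma~\ref{lem:det}, at most $CdJ$ of our indices have $\rho_n\ge5\beta_j$. Summing over $Q$,
\[
\#\{n:\rho_n\ge5\beta_j\}\lesssim dJ\,(2^jh)^{-m}.
\]

\noindent
{\em Step 3, summation:} We have $\beta_0\eqsim h$, $\beta_j\le\beta_{j+1}\lesssim\beta_j$ and $\rho_n\lesssim1\lesssim\beta_J$. Group the indices by the largest $j$ with $\rho_n\ge5\beta_j$. This gives
\[
\sum_{n:\,\rho_n\ge5\beta_0}\rho_n\ \lesssim\ dJ\sum_{j=0}^J\beta_j(2^jh)^{-m}
\ \lesssim\ dJh^{1-m}\sum_{0\le l\le j\le J}2^{l(1-m)}2^{-(j-l)m/2}\ \lesssim\ dJ^2h^{1-m}.
\]
Choose $h\eqsim\e$ sufficiently small. By \eqref{avg}, each $n$ with $\|w_n\|_{C(\Omega)}>\e$ contributes at least $c\e$ to the time integral of the left side. This proves the count.

For the recovery method, request a snapshot at $y$ whenever two data consistent with all previous snapshots give solutions more than $\e$ apart at $y$. One of the two is wrong by more than $\e/2$, so the count bounds the number of requests. When no such $y$ remains, return the solution for any consistent data.

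\medskip\noindent
(b) Let $f=0$ and $g=\frac12(h/8-|x|)_+$. Take disjoint index sets $J_1,\dots,J_m$ of size $\mu=\lfloor d/(2m)\rfloor$. During $t<1/2$, let a spatially constant field translate the solution by
\[
X(y)=\lambda\Big(\mu^{-1}\sum_{j\in J_i}y_j\Big)_{i=1}^m .
\]
This is admissible for a small $\lambda=\lambda(m)$, and $X(\cY)=[-\lambda,\lambda]^m$. Let the field vanish for $t\ge1/2$, and run the method on these data.

Divide $[-\lambda,\lambda]^m$ into cubes of side $h$. For each requested snapshot, the translated support meets at most $2^m$ cubes. If fewer than $c\,d\,h^{-m}$ snapshots are requested, some cube $Q$ is met at most $d/4$ times. At least $d/2$ indices lie outside $J_1\cup\dots\cup J_m$. On those indices, \eqref{extreme} gives a vector $\sigma$ with $|\sigma|_1\ge d/4$ that is orthogonal to the parameters of all snapshots meeting $Q$.

On the same indices add the field \eqref{bump} with $r=1$, multiplied by a fixed time cutoff supported in $(1/2,1)$. No requested snapshot changes. Now choose $y$ with $X(y)=x_Q$ and $y_j={\rm sign}\,\sigma_j$ on the remaining indices. The added field displaces the peak by a distance $\eqsim h$, so it changes the solution by at least $c'h$. Take $h\eqsim\e$ with $c'h>2\e$.\qed

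\subsection{Proof of Theorem \ref{thm:online}}

We learn the coefficients of a difference scheme by least squares, node by node. The difficulty is that a prediction can be accurate while its difference quotients are not. We therefore predict on a fine grid and certify on a much coarser one.

\medskip\noindent
{\em Step 1, the scheme:} Let $B\ge1$ bound $|F_\theta|_2$ on the class. For an integer $1/\delta\ge2$, use the mesh width $h=\delta^2$ and the time step $\tau=h/\lceil2mB\rceil$. For a grid function $W$ and a node $z=(t,x)$ with $t<1$, put
\[
\partial_zW=\frac1\tau\Big(W(t+\tau,x)-\frac1{2m}\sum_{i,\pm}W(t,x\pm he_i)\Big),\qquad v_z(W)=v(\nabla_hW(z),y),
\]
where $\nabla_h$ is the central difference. Given coefficients $\vartheta_z\in\R^D$, the {\em defect} of $W$ is
\[
\max_z\big|\partial_zW+\ip{v_z(W)}{\vartheta_z}\big| .
\]
Defect zero defines a Lax--Friedrichs scheme. If all $|\vartheta_z|_2\le2B$, each step is a convex combination of neighboring values plus a source term. This yields stability.

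\begin{itemize}
\item[(S)] If all $|\vartheta_z|_2\le2B$, then two grid functions differ by at most their initial difference plus the sum of their defects.
\end{itemize}

Let $\vartheta^*_z$ be the mean of $F_{\theta^*}(\cdot,x)$ over $[t,t+\tau]$. Let $\phi_\delta$ be the tensor product hat function of integral one supported in $[-\delta,\delta]^m$. Write $W_\delta[\tilde u]$ for the grid values of the spatial convolution $\phi_\delta*\tilde u$. There is a constant $C_1\ge1$ with the following consistency property.

\begin{itemize}
\item[(C)] If $\|\tilde u-u(\cdot\,;y)\|_{C(\Omega)}\le\delta^3$, then $W=W_\delta[\tilde u]$ is within $C_1\delta$ of $u$ at the nodes, satisfies $|v_z(W)|_2\le C_1$, and has defect at most $C_1\delta$ for $\vartheta^*$. For two such functions $\tilde u$, the vectors $v_z(W)$ are within Euclidean distance $C_1\delta$.
\end{itemize}

To check this, put $w=\phi_\delta*u$. Since $a$ and $f$ are Lipschitz in $x$ and $\nabla_xu$ is bounded,
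\[
\partial_tw+a\cdot\nabla_xw-f=O(\delta).
\]
Also, $\nabla_xw$ is $(C/\delta)$-Lipschitz in $(t,x)$. Integration over one time step gives the defect $O(\delta+h/\delta)=O(\delta)$. Replacing $u$ by $\tilde u$ changes $\partial_zW$ and $v_z(W)$ by $O(\delta^3/h)=O(\delta)$.

\medskip\noindent
{\em Step 2, the tables:} Put $K=C_2d\log(1/\delta)$ with a large constant $C_2$, and set
\[
\lambda=KC_1^2\delta^2,\qquad\kappa=2B\sqrt\lambda .
\]
Then $C_1\delta\le\sqrt\lambda\le\kappa$. At each node we keep an initially empty list of pairs $(v_i,\gamma_i)$, and define
\[
V_z=\lambda I+\sum_iv_iv_i^\top,\qquad\hat\vartheta_z=V_z^{-1}\sum_i\gamma_iv_i,\qquad\|v\|_z^2=\ip{V_z^{-1}v}{v}.
\]
To {\em update} this table with a $\delta^3$-accurate snapshot $\tilde u$, form $W=W_\delta[\tilde u]$. At each node where $\|v_z(W)\|_z>1$, append the pair $(v_z(W),-\partial_zW)$.

Each appended pair at least doubles $\det V_z$. Since $\lambda\ge\delta^2$, a list of length $k$ satisfies $2^k\le(1+kC_1^2/(D\delta^2))^D$. By \eqref{elem}, $k\le K$ if $C_2$ is large enough.

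The vector $\hat\vartheta_z$ minimizes $\mathcal J(\vartheta)=\lambda|\vartheta|_2^2+\sum_i(\ip{v_i}{\vartheta}-\gamma_i)^2$. By (C),
\[
\mathcal J(\hat\vartheta_z)+\ip{V_z(\vartheta^*_z-\hat\vartheta_z)}{\vartheta^*_z-\hat\vartheta_z}=\mathcal J(\vartheta^*_z)\le\lambda B^2+KC_1^2\delta^2\le\kappa^2 .
\]
Hence
\begin{equation}\label{ridge}
|\hat\vartheta_z|_2\le2B,\qquad|\ip{v}{\hat\vartheta_z-\vartheta^*_z}|\le\kappa\,\|v\|_z\quad\text{for all }v\in\R^D .
\end{equation}

\noindent
{\em Step 3, the algorithm:} We keep two tables, at scales $\delta_1<\delta_2$, with corresponding numbers $\kappa_1,\kappa_2$. For a large constant $C_3$, choose the scales so that
\[
C_3\kappa_2\le\e,\qquad C_3\kappa_1\le\delta_2^3 .
\]
Since $\kappa\eqsim\delta\sqrt{d\log(1/\delta)}$, this is possible with $1/\delta_1\le(d/\e)^C$.

To {\em measure} a snapshot means to approximate it within $\delta_1^3/(2d+1)$ by multilinear interpolation. As $u$ is Lipschitz, this takes $(d/\e)^C$ point values of accuracy $(\e/d)^C$. First measure the snapshots at $y=0,e_1,\dots,e_d$. By \eqref{affine}, they give $g(\cdot\,;y)$ within $\delta_1^3$ for every $y$. Then process each query $y$ as follows.

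\begin{enumerate}
\item Run the fine scheme with coefficients $\hat\vartheta$ from these initial values. Let $\hat u$ be the multilinear interpolant of the result.
\item Form $Z=W_{\delta_2}[\hat u]$. Using the coarse table, check that $\|v_z(Z)\|_z\le2$ at all nodes and that $Z$ has defect at most $3\kappa_2$ for $\hat\vartheta$. If so, return the multilinear interpolant of $Z$.
\item Otherwise measure the snapshot at $y$, return it, and update both tables.
\end{enumerate}

These steps involve linear algebra of order $D$ at polynomially many nodes, and the integration of piecewise polynomials. This gives (ii).

\medskip\noindent
{\em Step 4, every answer is accurate:} Measured snapshots are accurate by construction. If $Z$ passes the check, then by \eqref{ridge} its defect for $\vartheta^*$ is at most $5\kappa_2$. Its initial values are within $C\delta_2$ of $g$. Compare it with $W_{\delta_2}[u]$ using (S) and (C). The returned function is within $C\kappa_2\le\e$ of $u(\cdot\,;y)$. This proves (i).

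\medskip\noindent
{\em Step 5, every measurement enlarges a table:} Suppose that the check fails and that the measured snapshot $\tilde u$ adds no pair to either table. By (C) and \eqref{ridge}, $W_{\delta_1}[\tilde u]$ then has defect at most $2\kappa_1$ for the fine coefficients $\hat\vartheta$. By (S),
\[
\|\hat u-u(\cdot\,;y)\|_{C(\Omega)}\le C\kappa_1\le\delta_2^3 .
\]
So (C) applies at the coarse scale to both $\hat u$ and $\tilde u$. Since $\|v\|_z\le|v|_2/\sqrt\lambda$, it gives
\[
\|v_z(Z)\|_z\le\|v_z(W_{\delta_2}[\tilde u])\|_z+1\le2 .
\]
By (C) and \eqref{ridge} once more, $Z$ has defect at most $C_1\delta_2+2\kappa_2\le3\kappa_2$ for the coarse coefficients $\hat\vartheta$. Thus $Z$ passes the check, a contradiction.

The two tables can hold only $(d/\e)^C$ pairs in all, which proves (iii).\qed

\subsection{Proof of Theorem \ref{thm:hj}}\label{ssec:hj}

We use the following standard facts; see \cite{BC,BJ}. For Lipschitz Hamiltonians as in \eqref{hj}, the comparison principle holds and the solution is Lipschitz with constant $C$. If $H$ is convex in $p$, a Lipschitz function is a viscosity subsolution exactly when it is a subsolution almost everywhere. In that case a Lipschitz viscosity solution satisfies $q+H(z,p)=0$ for every element $(q,p)$ of its subdifferential $D^-u(z)$, for $0<t<1$.

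\medskip\noindent
(a) Let $H$ be the true Hamiltonian. Let $\mathcal G(y)$ be the set of all $(z,p)$ with $0<t<1$ such that $(q,p)\in D^-u(z;y)$ for some $q$. These sets lie in a fixed bounded box of dimension $2m+1$. Let $\tilde H$ be another Hamiltonian in the convex class, with solution $\tilde u$.

If $\tilde H$ reproduces the snapshot at $y$, then $\tilde H=H$ on $\mathcal G(y)$, by the equality just quoted. Conversely, suppose that $|\tilde H-H|\le\gamma$ on $\mathcal G(y)$. Then $u+\gamma t$ is a supersolution for $\tilde H$. The function $u-\gamma t$ is a subsolution for $\tilde H$ at all points of differentiability, and hence in the viscosity sense. Comparison gives $|u-\tilde u|\le\gamma$ at this $y$.

Select snapshots by disagreement, as in the proof of Theorem~\ref{thm:snap}(a). The $n$th request yields a Hamiltonian $\tilde H_n$ and a point $(z_n,p_n)\in\mathcal G(y^n)$ such that the matrix
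\[
\big((\tilde H_n-H)(z_i,p_i;y^i)\big)_{i,n}
\]
is $(\e/2,0)$-triangular. Split the weights as in \eqref{features} and rescale the box. Lemma~\ref{lem:smooth}, with $r=1$, $\nu=2m+1$ and $D=d+1$, gives the stated bound.

\medskip\noindent
(b) Let $g(x)={\rm dist}(x_1,\mathbb Z)$. For $x_1\in[0,1]$ and $\sigma\in\{\pm1\}^d$ put
\[
\Psi(x,p)=\min\big\{(1-|p_1|)_+,\ (\tfrac14-|x_1-\tfrac12|)_+\big\},\qquad
H_\sigma=\Big(\frac{\sigma\cdot y}{2d}-\frac14\Big)\Psi .
\]
These Hamiltonians are admissible. Where $g$ is differentiable we have $|\partial_1g|=1$, so $\Psi(x,\nabla g)=0$. At the convex kink $x_1=0$, the function $\Psi$ vanishes for all $p$. At the concave kink $x_1=1/2$, only the subsolution inequality has to be checked, and it holds exactly when $\sigma\cdot y\le d/2$.

For such $y$ the solution is therefore $u=g$, as it is for $H=0$. For $y=\sigma$ the Hamiltonian is $\Psi/4$, and $g$ is not a solution. The solution then differs from $g$ by some $2\e_0>0$ that is independent of $d$ and $\sigma$. Lemma~\ref{lem:cap} completes the proof.\qed

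\end{document}
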